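# Time Sharing Gives the Best Computable Approximation Ratio for Key Rates in a Four-Terminal Network

Claude

*Autonomous unpublished manuscript*

**Abstract: We consider the source model in which Terminal 3 uses a one-way public channel to agree on a secret key with Terminals 1 and 2, and on a private key with each of them, while Terminal 4 eavesdrops. Three rates are studied: the largest secret key rate, the largest rate of one private key and, when Terminal 4 has no source observation, the largest sum rate of the two private keys. Each lies between a single-letter upper bound and half of that bound, which time sharing achieves. We prove that no computable approximation improves on this factor of two, over finite sources with rational probabilities and unrestricted alphabet sizes. For every δ > 0, no algorithm can distinguish sources on which time sharing is optimal to within a factor 1+δ from sources on which a fraction 1−δ of the upper bound is achievable.**

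## I. INTRODUCTION

A terminal that distributes keys usually has several requirements to meet with the same observations. The simplest policy is to divide the observations among the requirements. How much better can a general coding theorem be guaranteed to do?

Key agreement from correlated sources goes back to Maurer [1] and to Ahlswede and Csiszár [2]. In [2], the one-way capacity for one receiver and one eavesdropper was found in single-letter form. Ye and Narayan [3] asked for a secret key and a private key at the same time, and their three-terminal problem was solved in [4]. Salimi et al. [5] considered two private keys whose holders eavesdrop on each other. Babaheidarian, Salimi and Aref [6] combined these requirements in a four-terminal model. They gave inner and outer bounds and left the general region open. Related broadcast channels with several receivers or eavesdroppers have single-letter bounds [7], [8] and multi-letter formulas [9].

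Several capacity problems are now known to be algorithmically unsolvable. Li [10] proved that network coding is undecidable. Xiao [11] used the subgroup tests of [13], [14] to show that quantum capacity cannot be computed to within one qubit. Wydaeghe [12] found the optimal order of the additive error for large Gaussian networks, and he reviews additive results for relay and interference channels. A lower bound on additive error does not by itself exclude a formula that is always accurate to within one percent.

In this paper, we determine the best computable *relative* accuracy for three basic rates of the model of [6]. It is exactly a factor of two. Every computable inner bound is essentially no better than time sharing on some source where almost twice as much is achievable. Every computable outer bound is almost twice too large on some source where time sharing is essentially optimal. This resembles Håstad's optimal inapproximability theorems [15], with undecidability in place of NP-hardness. We know of no earlier result of this kind for key agreement.

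Like [11], we start from subgroup tests, write labels along words, separate nearby points by a proper coloring, and recover permutations by predicting bits from random subsets. The new difficulty is to turn the tiny gap of the test into a loss of half the capacity.

Section II describes the model, Section III states the results, Section IV proves them, and Section V concludes. Logarithms are to base two.

## II. PROBLEM SETUP

A *source* is a distribution of $(X_1,X_2,X_3,X_4)$ on finite alphabets, with rational probabilities. Terminal $j$ observes $X_j^n$, where the $n$ quadruples are i.i.d. Terminal 3 computes keys $K_0,K_1,K_2$ as functions of $X_3^n$ and publishes a possibly randomized function $F$ of $X_3^n$. For $j=1,2$, Terminal $j$ estimates $(K_0,K_j)$ from $(X_j^n,F)$.

***Definition 1*** [6]: A triple $(R_0,R_1,R_2)$ is achievable if there are schemes whose error probabilities tend to zero and for which

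$$I(K_1;X_2^n,F),\quad I(K_2;X_1^n,F),\quad I(K_0,K_1,K_2;X_4^n,F),\quad \log|\mathcal K_j|-H(K_j)$$

are $o(n)$, while $H(K_j)\ge nR_j-o(n)$. Here $\mathcal K_j$ is the alphabet of $K_j$.

By [2], the one-way capacity for a key shared with Terminal $j$ and hidden from Terminal $e$ is

$$C_{j|e}=\max_{Q-U-X_3-(X_j,X_e)}\big[I(U;X_j|Q)-I(U;X_e|Q)\big].$$

The auxiliary alphabets are bounded. Hence $C_{j|e}$ is *computable*, meaning that an algorithm evaluates it to any requested precision from the source.

***Definition 2***: The capacity $C$ and the pairwise bound $\bar C$ are defined in three cases.

| Case | $C$ | $\bar C$ |
|---|---|---|
| (a) secret key | largest achievable $R_0$ | $\min\{C_{1\vert4},C_{2\vert4}\}$ |
| (b) one private key | largest achievable $R_1$ | $\min\{C_{1\vert2},C_{1\vert4}\}$ |
| (c) two private keys, $X_4$ constant | largest achievable $R_1+R_2$ | $C_{1\vert2}+C_{2\vert1}$ |

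## III. STATEMENT OF RESULTS

Each statement below holds in each of the three cases. The first is elementary.

***Proposition 1***: Every source satisfies $\bar C/2\le C\le\bar C$.

*Proof:* The upper bound follows from [2]. For the lower bound, generate one pairwise key from each half of the observations. In (a) and (b), shorten the keys to equal length. In (a), publish their modulo-two sum and keep the first key. In (b), use the sum as the key. In (c), keep both keys. ∎

For $\delta>0$, call a source with $\bar C>0$ *low* if $C\le(1+\delta)\bar C/2$, and *high* if $C\ge(1-\delta)\bar C$.

***Theorem 1***: For every fixed $\delta>0$, there is no algorithm that halts on every low source and on no high source. The alphabets are part of the input.

In the next two corollaries, $\delta$ is any positive rational.

***Corollary 1 (outer bounds)***: Let $C^+\ge C$ be computable, or more generally the infimum of a computable sequence of functions of the source. Then $C^+\ge(1-\delta)\bar C$ on some low source.

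Otherwise, an algorithm that halts on verifying $C^+<(1-\delta)\bar C$ would contradict Theorem 1.

***Corollary 2 (inner bounds)***: Let $C^-\le C$ be computable. Then $C^-<(1+2\delta)\bar C/2$ on some high source.

Indeed, this strict inequality holds on every low source and can be verified whenever it holds. Taking $\delta$ small and using Proposition 1 gives the exact threshold.

***Corollary 3***: A computable function $\hat C$ with $C/\alpha\le\hat C\le C$ on all sources exists if and only if $\alpha\ge2$.

***Remark 1***: The corollaries apply to every single-letter or finite-letter information expression with computably bounded auxiliary alphabets and block length that can be evaluated to any precision. Corollary 1 also allows an infimum over auxiliary receivers of unbounded size. Nothing is asserted for fixed alphabets.

***Remark 2***: In our sources, $X_3$ has two parts, $A$ and $B$, each of which can yield $\Gamma$ key bits per letter. To use both, Terminal 3 must make them nearly independent, as in Marton's coding [16]. Many parity checks tie the two parts together. If a given subgroup test has a perfect finite solution, letters can be grouped so that many checks coincide, and the dependence becomes negligible. Otherwise, any key obtained from one part is paid for by an almost equal loss in the other.

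## IV. PROOFS

### *A. Construction of the sources*

Let $\mathcal S$ be a finite nonempty set of generators of a free group, and let $\mathbb B_t$ be the set of group elements of length at most $t$. A *test* consists of $\kappa\ge1$ and a function $D$ from subsets of $\mathbb B_\kappa$ to rationals in $[0,1]$. The *rejection* of a right action on a finite nonempty set is the average, over its points $v$, of $D(\{w\in\mathbb B_\kappa:vw=v\})$.

We use the following result of [13, Theorems 7.3–7.4] and [14, Theorem 2.31]; see also [11, Proposition 2].

***Fact***: From a Turing machine one can compute a test and a rational $\lambda\in(0,1]$ such that the following holds. If the machine halts, some finite action has rejection zero. Otherwise, every finite action has rejection at least $\lambda$.

An *array* of radius $R$ is a function $x$ on $\mathbb B_R$. Its *window* of radius $t$ at $g$ is $x[g]_t=(x(gv))_{v\in\mathbb B_t}$. The array is *admissible* if

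$$D(\{w\in\mathbb B_\kappa: x[gw]_t=x[g]_t\})=0\quad\text{whenever } |g|+\kappa+t\le R.$$

The next lemma amplifies the gap. It is proved in Section IV.D.

***Lemma 1***: From the test, $\lambda$, an integer $\rho'\ge1$ and rationals $\beta,c>0$, one can compute integers $\rho\ge\rho'$ and $\sigma_0$ with the following property. Suppose that every finite action has rejection at least $\lambda$, and let $\sigma\ge\sigma_0$. Then any jointly distributed admissible arrays $x_1,\dots,x_n:\mathbb B_{3\rho}\to\{0,1\}^\sigma$ satisfy

$$\max_f H\big((f(x_i[g]_{2\rho}))_{i\le n,\,g\in\mathbb B_\rho}\big)\ \ge\ c\rho\Big(\frac1\sigma H\big((x_i[1]_{\rho'})_{i\le n}\big)-\beta n\Big),\tag{1}$$

where $f$ ranges over Boolean functions of a window.

**Parameters.** Fix a large integer $L$, and put

$$\varepsilon=1/L,\qquad k=32L,\qquad \beta=1/(8L),\qquad c=10^6|\mathcal S|L^6 .$$

There are $L$ *levels*. Let $\rho_1=1$. For $l=2,\dots,L$, obtain $\rho_l$ from Lemma 1 with $\rho'=3\rho_{l-1}$. Choose an even $\sigma$ above all the resulting $\sigma_0$, with $2^{\sigma/2}>2|\mathbb B_\kappa|$.

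A *track* assigns to each level $l$ a $k$-tuple of Boolean functions of a $\{0,1\}^\sigma$-valued window of radius $2\rho_l$. Number all possible tracks $1,\dots,J$.

Finally, let $N$ be a large multiple of $4L$, and put

$$N_*=N^{J+1},\qquad M=kN_*,\qquad \Gamma=JL^2 .$$

All estimates below are effective, so a sufficient $N$ can be computed.

For each track $j$ and level $l$, let $\mathcal Y$ be the set of $\{0,1\}^{N^j}$-valued windows of radius $2\rho_l$, and put $b=3\log|\mathcal Y|=o(N_*)$. Choose $V_{j,l}:\mathcal Y\to\mathbb F_2^M$ such that

$$\text{the images of any $2M$ distinct windows span a subspace of codimension less than }b.\tag{2}$$

A random map fails with probability at most $|\mathcal Y|^{2M}2^{bM}2^{-2bM}<1$, so exhaustive search finds one. This is the usual random construction of a subspace-evasive set.

**Terminal 3.** A letter $X_3=(A,B)$ consists of the following data.

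- $B$ contains one array $y_j:\mathbb B_{3\rho_L}\to\{0,1\}^{N^j}$ for each track $j$.
- $A$ contains $N_*$ admissible arrays $\mathbb B_{3\rho_L}\to\{0,1\}^\sigma$, together with the *check bits*

$$t(j,l,g)=\big\langle V_{j,l}(y_j[g]_{2\rho_l}),\,z(j,l,g)\big\rangle,\qquad g\in\mathbb B_{\rho_l}.\tag{3}$$

Here $z(j,l,g)\in\mathbb F_2^M$ lists the values of the $k$ level-$l$ functions of track $j$ on the windows at $g$ of the $N_*$ arrays. Let $\mathcal X$ be the set of all such letters.

**The other terminals.** A letter has $L(J+1)\le2\varepsilon\Gamma$ *units*. Each unit $u$ has a value $W_u$ and two lengths, $r_u$ and $\gamma_u$.

| Unit | Value | $r_u$ | $\gamma_u$ |
|---|---|---|---|
| $A$-unit of level $l$ | the arrays of $A$ restricted to $\mathbb B_{3\rho_l}$, and all check bits | $2\beta\sigma N_*$ | $JL$ |
| $B$-unit of track $j$, level $l$ | $y_j$ restricted to $\mathbb B_{3\rho_l}$ | $N^j/(2L)$ | $L$ |

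The $\gamma_u$ sum to $\Gamma$ on each side. For each unit, nature draws two uniformly random functions, with $r_u$ and $\gamma_u$ output bits. All these functions are independent of each other and of $X_3$. Applied to $W_u$, they give the *hashes* $Z_u$ and $\Delta_u$. Write $\mathsf h$ for the functions, and $Z_A,\Delta_A,Z_B,\Delta_B$ for the hashes of each side.

| Case | $X_1$ | $X_2$ | $X_4$ |
|---|---|---|---|
| (a) | $\mathsf h,Z_A,\Delta_A$ | $\mathsf h,Z_B,\Delta_B$ | $\mathsf h,Z_A,Z_B$ |
| (b) | $\mathsf h,Z_A,Z_B,\Delta_A,\Delta_B$ | $\mathsf h,A,Z_B$ | $\mathsf h,B,Z_A$ |
| (c) | $\mathsf h,Z_A,Z_B,\Delta_A$ | $\mathsf h,Z_A,Z_B,\Delta_B$ | constant |

Let $P_{X_3}$ range over the distributions on $\mathcal X$ whose probabilities are multiples of $1/(L|\mathcal X|)$. This gives a finite list of sources, which is empty if $\mathcal X$ is empty.

Put $\bar\Gamma=\Gamma$ in (a) and (b), and $\bar\Gamma=2\Gamma$ in (c). Since $C_{j|e}\le H(X_j|X_e)$, we have $\bar C\le\bar\Gamma$. We shall prove two claims, in which the implied constants are absolute.

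- **(I)** If the machine halts, some listed source has $C\ge(1-O(\varepsilon))\bar\Gamma$.
- **(II)** If it does not halt, every listed source has $C\le(1+O(\varepsilon))\bar\Gamma/2$.

*Proof of Theorem 1 from the claims:* Compute each $\bar C$ to within $\varepsilon\bar\Gamma$. Discard the sources for which the estimate shows that $\bar C$ is below the bound in (I). Every remaining source has $\bar C\ge(1-O(\varepsilon))\bar\Gamma$.

Take $L$ large in terms of $\delta$. If the machine halts, a high source remains. If it does not halt, all remaining sources are low. An algorithm as in Theorem 1 would therefore halt on all remaining sources exactly when the machine does not halt. This would make non-halting recursively enumerable, which is false. ∎

Both claims use a property of random hashes. For a set $T$ of units, write $w(T)=\sum_{u\in T}w_u$, and similarly for other lengths.

***Lemma 2***: Let $(W_u)_{u\in\mathcal U}$ and $G$ be jointly distributed. Let $Y_u$ be the $w_u$-bit hash of $W_u$, where the functions $\mathsf h$ are uniformly random, mutually independent and independent of $(W,G)$. Let $T=T(W,G)$ minimize

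$$\varphi(T)=-\log P(W_T|G)+w(T^c).$$

Then $H(Y|G,\mathsf h)\ge\mathbb E\varphi(T)-|\mathcal U|$. Moreover, if $\Pi$ determines $T$, both

$$H(W_T|Y,G,\mathsf h,\Pi)\quad\text{and}\quad \mathbb E\,w(T^c)-H(Y_{T^c}|W_T,G,\mathsf h,\Pi)\tag{4}$$

are at most $|\mathcal U|+H(\Pi)$.

*Proof:* Fix $(W,G)$, and classify the possible values $W'$ by the set on which they agree with $W$. The average over $\mathsf h$ of $P(Y|G,\mathsf h)$ is at most $\sum_{T'}2^{-\varphi(T')}\le2^{|\mathcal U|-\varphi(T)}$. Jensen's inequality gives the first assertion.

The quantities in (4) are nonnegative, and their sum is

$$H(W_T|G,\mathsf h,\Pi)+\mathbb E\,w(T^c)-H(Y|G,\mathsf h,\Pi).$$

Entropy is at most cross entropy, so the first two terms total at most $\mathbb E\varphi(T)$. The last entropy is at least $H(Y|G,\mathsf h)-H(\Pi)$. ∎

We call $T$ the *decoded set of $Y$ given $G$*. Its units can be recovered, and the hashes outside it are nearly uniform.

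### *B. Achievability: proof of (I)*

Take an action on $m$ points with rejection zero. Color the points greedily with at most $2|\mathbb B_\kappa|+1$ colors, so that $v$ and $vw$ have different colors whenever $w\in\mathbb B_\kappa$ and $vw\ne v$.

We define a random block of $m$ letters, one for each point. For each of the $N_*$ arrays, label every point by its color and $\sigma/2$ independent uniform bits. For each track $j$, label every point by $N^j$ independent uniform bits. In the letter at $v$, each array takes at $g$ the corresponding label of $vg$. The check bits are given by (3).

For $w\in\mathbb B_\kappa$, an array of $A$ has $x[gw]_t=x[g]_t$ exactly when $vgw=vg$. These arrays are therefore admissible.

Write $\mathbf A,\mathbf B$ for the two parts of the block. The bit $t(j,l,g)$ at $v$ is the same for all pairs $(v,g)$ with the same $vg$. The rest of $\mathbf A$ is independent of $\mathbf B$, so

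$$I(\mathbf A;\mathbf B)\le JLm=\varepsilon\Gamma m .$$

Every unit at $v$ contains the labels of $v$ for its side or track. Their random bits outnumber the hash bits of that side or track in one letter. Thus, with $w=r+\gamma$ and $\mathcal U$ the units of one side, $\varphi(T)\ge w(\mathcal U)$ for every $T$. Lemma 2 gives $H(\mathbf\Delta_A|\mathbf Z_A,\mathsf h)\ge(1-2\varepsilon)\Gamma m$. Consequently,

$$H(\mathbf A|\mathbf Z_A,\mathbf B,\mathsf h)-H(\mathbf A|\mathbf Z_A,\mathbf\Delta_A,\mathsf h)\ge(1-3\varepsilon)\Gamma m,\tag{5}$$

and the same holds with the sides exchanged.

Apply the binning scheme of [2] to i.i.d. copies of this block. At any rate below (5), it gives a nearly uniform key $K_A$ and a public message, both functions of the $A$-parts. The key can be recovered from the message and $(\mathsf h,Z_A,\Delta_A)$. It is secret from the message together with $(\mathsf h,Z_A,B)$. Obtain $K_B$ of the same length symmetrically. Then proceed as follows.

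- In (a), publish $K_A\oplus K_B$ and set $K_0=K_A$.
- In (b), set $K_1=K_A\oplus K_B$.
- In (c), set $(K_1,K_2)=(K_A,K_B)$.

It remains to obtain the blocks from the source. Let $\bar P$ be the average marginal of the block. By rounding up, some listed distribution satisfies $P_{X_3}\ge(1-\varepsilon)\bar P$.

Terminal 3 privately draws $\lfloor(1-2\varepsilon)n/m\rfloor$ blocks. With probability tending to one, every symbol occurs in $X_3^n$ at least as often as in the blocks. Terminal 3 then announces a uniformly random symbol-preserving injection $\iota$ from block positions to source positions. Otherwise, it announces failure and uses constant keys.

Given the blocks and the type of $X_3^n$, the injection is uniform over all injections, and the unused letters are uniform over their type class. Hence $\iota$ and the observations at unused positions reveal only $O(\log n)$ bits about the blocks. This gives the rates in (I).

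Finally, we remove the private randomness. The keys and messages are functions of $(X_3^n,\iota)$. By the strong functional representation lemma [17], we may write $\iota$ as a function of $(X_3^n,\omega)$, where $\omega$ is independent of the source and

$$I(X_3^n;\omega|\iota)\le\log(I(X_3^n;\iota)+1)+4=O(\log n).$$

Publishing $\omega$ therefore preserves the requirements of Definition 1. By averaging, we may fix its value. ∎

### *C. Converse: proof of (II)*

Assume that the machine does not halt. Let $\mathcal U=\mathcal U_A\cup\mathcal U_B$ be the units of $n$ letters. We first show that the two sides cannot both be used extensively.

***Lemma 3***: Consider any distribution on $\mathcal X^n$. Let $\Theta$ be a jointly distributed variable that determines the hash functions and sets $S_A\subseteq\mathcal U_A$, $S_B\subseteq\mathcal U_B$. Put $S=S_A\cup S_B$. If

$$H(Z_S|\Theta)\ge\mathbb E\,r(S)-5\Gamma n,\qquad I(W_{S_A};W_{S_B}|\Theta)\le5\Gamma n,\tag{6}$$

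then $\mathbb E\,\gamma(S)\le(1+4\varepsilon)\Gamma n$.

*Proof:* In this proof, asymptotic notation refers to $N\to\infty$ with the earlier parameters fixed. It is uniform in $n$.

At each letter, call the lowest-level unit of $S_A$ an *anchor*. Do the same for $S_B$ in each track. The anchors contribute at most $2\varepsilon\Gamma n$ to $\gamma(S)$. Call the other units of $S$ *active*.

A letter has a *conflict* at level $l$ if its $A$-unit of that level is active and at least $\varepsilon J$ of its $B$-units of that level are active. The active units of one letter and level contribute at most $(1+\varepsilon)\Gamma/L$ without a conflict, and at most $2\Gamma/L$ with one. Fix $l\ge2$, and let $\mathcal C$ be the set of letters with a conflict at level $l$. It suffices to prove that $\mathbb E|\mathcal C|\le\varepsilon n$.

*Step 1: the checked vectors have small entropy.* Let $\mathcal C_j\subseteq\mathcal C$ be the letters at which the level-$l$ unit of track $j$ is active. Define:

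- $A'$, the values of the level-$l$ $A$-units on $\mathcal C$;
- $B^j$, the values of the level-$l$ units of track $j$ on $\mathcal C_j$;
- $z^j$, all vectors $z(j,l,g)$ at the letters of $\mathcal C_j$;
- $\Theta_j=(\Theta,B^1,\dots,B^{j-1})$.

For $i\in\mathcal C_j$, let $\zeta_i$ be the $Z$-hash of the anchor of track $j$. It has $r=N^j/(2L)$ bits. Since $3\rho_{l-1}\le\rho_l$, each window $y_j[g]_{2\rho_l}$ with $g\in\mathbb B_{\rho_l}$ determines $\zeta_i$, given $\Theta$. Earlier tracks contain $O(N^{j-1})$ bits per letter, so (6) gives

$$\sum_iH(\zeta_i|A',\Theta_j)\ge r\big(\mathbb E|\mathcal C_j|-o(n)\big).\tag{7}$$

Here $\zeta_i$ is constant when $i\notin\mathcal C_j$.

Draw $4M$ conditionally independent copies of $B^j$ given $(A',\Theta_j)$. Let $p_i$ be the probability that $i\in\mathcal C_j$ and that the first copy of $\zeta_i$ equals another copy. Conditioning on the other copies shows that

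$$H(\zeta_i|A',\Theta_j)\le1+\log(4M)+r\big(\Pr\{i\in\mathcal C_j\}-p_i\big).$$

Since $\log M=o(r)$, (7) yields $\sum_ip_i=o(n)$. By Markov's inequality, the expected number of letters of $\mathcal C_j$ with fewer than $2M$ distinct copies of $\zeta_i$ is $o(n)$.

At every other letter of $\mathcal C_j$, the copies give at least $2M$ distinct windows at each $g$. All of them satisfy (3) with the same $z(j,l,g)$ and the same check bit. By (2), the entropy of $z^j$ given $\Theta_j$ and the copies is $o(N_*n)$. Conditional independence of the copies now gives

$$H(z^j|\Theta_j)\le4M\,I(A';B^j|\Theta_j)+o(N_*n).$$

Sum over $j$, and use the chain rule and (6). With $\Theta'=(\Theta,B^1,\dots,B^J)$ and $N$ large, we obtain

$$\frac1J\sum_jH(z^j|\Theta')\le641L^3N_*n.\tag{8}$$

*Step 2: every Boolean function has small entropy.* We use self-correction as in [18]. Fix a value of $\Theta'$, and let $\bar H$ be the average over $j$ of the entropy of $z^j$ given this value. Let $f$ be any Boolean function of a window of radius $2\rho_l$.

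A *trial* draws a uniformly random function $f'$. For each of $f'$ and $f'\oplus f$, it draws a position in $\{1,\dots,k\}$, and then $6L$ random tracks whose level-$l$ tuple has that function in that position. Each drawn track is uniformly distributed.

Fix $i\in\mathcal C$. The tracks with $i\in\mathcal C_j$ have density $\mu\ge\varepsilon$. Consider the conditional density given one entry of the tuple. The entries are independent, so the variances of these $k$ conditional densities sum to at most $\mu$. For a random position and function, the conditional density is therefore below $\mu/2$ with probability at most $4/(k\mu)\le1/8$. Otherwise, all $6L$ tracks miss $i$ with probability at most $e^{-3}<1/8$.

Thus, with probability at least $1/2$, the vectors $z^j$ of a trial determine the values of $f$ on all the windows of letter $i$ centered in $\mathbb B_{\rho_l}$.

Perform $2|\mathcal S|\rho_l\ge\log|\mathbb B_{\rho_l}|$ independent trials. A letter is missed with probability at most $1/|\mathbb B_{\rho_l}|$, and its values can then be listed with $N_*|\mathbb B_{\rho_l}|$ bits. So the values of $f$ on $\mathcal C$ have entropy at most $24L|\mathcal S|\rho_l\bar H+N_*n$, for every $f$.

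*Step 3: apply Lemma 1.* Apply (1) to the $N_*|\mathcal C|$ arrays of $A'$, conditionally on each value of $\Theta'$. By Step 2 and (8), the average of its left side is at most $16000|\mathcal S|L^4\rho_lN_*n$.

By (6), the $Z$-hashes of the $A$-anchors on $\mathcal C$ have entropy at least $2\beta\sigma N_*\mathbb E|\mathcal C|-O(n)$ given $\Theta'$. They are determined by the arrays restricted to $\mathbb B_{3\rho_{l-1}}$ and by $O(n)$ check bits. So the average of the right side of (1) is at least

$$c\rho_l\big(\beta N_*\mathbb E|\mathcal C|-O(n)\big).$$

Since $c\beta=125000|\mathcal S|L^5$, we get $\mathbb E|\mathcal C|\le\varepsilon n$ for large $N$. ∎

Now take schemes satisfying Definition 1, with $n$ large. Define the following decoded sets. The decoded set of a terminal refers to the hashes that it observes.

- **Case (a).** For $j=1,2$, let $T_j$ be that of Terminal $j$ given $(F,K_0)$. Let $T_4$ be that of Terminal 4 given $F$. Put $S_A=T_1\setminus T_4$ and $S_B=T_2\setminus T_4$.
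- **Case (b).** Let $T_1$ be that of Terminal 1 given $(F,K_1)$. Let $T_2$ be that of $Z_B^n$ given $(F,A^n)$, and $T_4$ that of $Z_A^n$ given $(F,B^n)$. Put $S_A=(\mathcal U_A\cap T_1)\setminus T_4$ and $S_B=(\mathcal U_B\cap T_1)\setminus T_2$.
- **Case (c).** For $j=1,2$, let $T_j$ be that of Terminal $j$ given $(F,K_j)$. Put $S_A=(\mathcal U_A\cap T_1)\setminus T_2$ and $S_B=(\mathcal U_B\cap T_2)\setminus T_1$.

Let $\Pi$ list the decoded sets, so that $H(\Pi)\le3|\mathcal U|\le6\varepsilon\Gamma n$. Put

$$\Theta=(F,\mathsf h^n,\Pi,Z_{\mathcal U\setminus S}).$$

For the rest of this subsection, all entropies are conditioned on $(F,\mathsf h^n,\Pi)$. The symbols $\lesssim$ and $\gtrsim$ hide $O(\varepsilon\Gamma n)$, with an absolute constant. This absorbs (4) and the terms from secrecy and Fano's inequality.

*Rates.* Each of $S_A,S_B$ consists of the units of its side in $T_j\setminus T_e$, where a key $K$ of Terminal $j$ is hidden from Terminal $e$. Call this set $S'$, and let $R$ be the rate of $K$.

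By (4), Terminal $e$ recovers $W_{T_e}$ up to the hidden error; in (c), it first recovers its own key. Hence

$$nR\lesssim H(K|X_e^n,W_{T_e}).$$

The hashes of Terminal $j$ outside $T_j$ are nearly uniform given $(W_{T_j},K)$. They therefore add $\lesssim0$ bits of information about $K$ to its hashes on $T_j$. So $K$ has entropy $\lesssim0$ given the latter hashes. By the table of observations, these are functions of $(X_e^n,W_{T_e},\Delta_{S'})$. It follows that

$$nR\lesssim\mathbb E\,\gamma(S').\tag{9}$$

The same argument bounds the entropy of each relevant key by $\Gamma n$, up to the hidden error.

*Condition (6) in case (a).* The set $S$ is disjoint from $T_4$, so (4) gives $H(Z_S|\Theta)\gtrsim\mathbb E\,r(S)$. Also, $W_{S_A}$ can be recovered from $(Z_A^n,\Delta_A^n,K_0)$, so

$$H(W_{S_A}|\Theta)\lesssim\mathbb E\,r(S_A)+2\Gamma n.$$

The same holds for $S_B$. Since $W_S$ determines $Z_S$, we obtain $I(W_{S_A};W_{S_B}|\Theta)\lesssim4\Gamma n$.

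*Condition (6) in cases (b) and (c).* Apply (4) to the terminal whose decoded set was removed in forming $S_A$. In (b), we are conditioning on all of $B^n$. In (c), that decoded set contains $S_B$. In either case,

$$H(Z_{S_A}|W_{S_B},\Theta)\gtrsim\mathbb E\,r(S_A),$$

and symmetrically with the sides exchanged. Hence $H(Z_S|\Theta)\gtrsim\mathbb E\,r(S)$.

All hashes and the relevant keys together recover $W_S$, so $H(W_S|\Theta)\lesssim\mathbb E\,r(S)+4\Gamma n$. Subtracting $H(W_{S_A}|W_{S_B},\Theta)$ and $H(W_{S_B}|W_{S_A},\Theta)$ gives $I(W_{S_A};W_{S_B}|\Theta)\lesssim4\Gamma n$.

Thus (6) holds in all three cases when $L$ is large. Add the two instances of (9) and apply Lemma 3. This bounds $2R_0$ in (a), $2R_1$ in (b), and $R_1+R_2$ in (c) by $(1+O(\varepsilon))\Gamma$. ∎

### *D. Proof of Lemma 1*

Assume throughout that every finite action has rejection at least $\lambda$. We first recover an action from approximate functional dependencies.

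Choose $d\ge3$ with $|\mathbb B_\kappa|2^{-d}\le\lambda/4$, and put $\Lambda=\{0,1\}^d$. For a finite set $I$, consider random vectors $m_w\in\Lambda^I$ for $w\in\mathbb B_\kappa$, and $a,a_s\in\{0,1\}^I$ for $s\in\mathcal S$. Write $\Omega=(a,(a_s)_s)$. Their *defect* is the sum of the nonnegative quantities

$$d|I|-H(m_w|\Omega),\qquad |I|-H(a_s),\tag{10}$$

$$H(m_{sw}|m_w),\qquad H\big(a_s\mathbf 1[m_{sw}\in E]\ \big|\ a\mathbf 1[m_w\in E]\big),\tag{11}$$

over all $s$, $w$ and $E\subseteq\Lambda$ for which they are defined. Products and indicators are coordinatewise.

***Lemma 4***: There is a constant $c_*$, computable from the test and $\lambda$, such that

$$\sum_{p\in I}\mathbb E\,D(\{w:m_w(p)=m_1(p)\})+c_*\cdot\text{defect}\ \ge\ \lambda|I|/2.$$

*Proof:* Put $n=|I|$, and suppose that the defect is at most $\theta n$. We show that the first sum is at least $\lambda n/2$ for a computable $\theta>0$. Then $c_*=1/\theta$ works. Here $o(\cdot)$ refers to $\theta\to0$, effectively and uniformly in $n$.

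Marton's inequality [19] says that a vector at divergence $\theta n$ from a product distribution can be coupled to that distribution with expected Hamming distance at most $n\sqrt\theta$. Apply it conditionally on $\Omega$. For each $w$, we obtain a uniform vector $\tilde m_w$, independent of $\Omega$, at expected distance $o(n)$ from $m_w$.

Fix $s$, $w$ and a set $E$ of size $|\Lambda|/2$. Put

$$T=\{p:\tilde m_w(p)\in E\},\qquad T'=\{p:m_{sw}(p)\in E\},\qquad G=(m_{sw},a_s|_{T'}).$$

By (11) and Fano's inequality, $H(G|\tilde m_w,a|_T)\le\eta^2n$, where $0<\eta=o(1)$ can be chosen independently of $s,w,E$.

We use random pinning, as in [20]. Let $P$ be an independent list of uniform indices, with length uniform on $\{0,\dots,\lceil\eta n\rceil-1\}$. By the chain rule, the average over $p$ of

$$I(G;a_s(p)\mid\tilde m_w,a|_T,P,a_s|_P)$$

is at most $\eta$. Let $e_p$ be the entropy of the posterior of $a_s(p)$ given these conditioning variables. Let $e'_p$ be the same with $G$ added. Pinsker's inequality gives $\sum_p\mathbb E|e_p-e'_p|=o(n)$.

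We have $e'_p=0$ on $T'$, and $\mathbb E|T'|=n/2+o(n)$. On the other hand,

$$\sum_p\mathbb E\,e'_p\ge H(a_s)-n/2-\eta n-\eta^2n=n/2-o(n).$$

Hence $\sum_p\mathbb E\big|e_p-\mathbf 1[p\notin T']\big|=o(n)$.

Since $\tilde m_w$ is independent of $(\Omega,P)$, the indicator of $e_p<1/2$ is a Boolean function $f_{s,p}(T)$. This function is determined by $s,p,\Omega,P$ and does not depend on $w$ or $E$. For uniform $p$, we have shown that

$$\Pr\{f_{s,p}(T)\ne\mathbf 1[m_{sw}(p)\in E]\}=o(1).\tag{12}$$

Applying (12) to $E$ and its complement shows that the functions $f_{s,p}$ have average bias $o(1)$. Next, average (12) over pairs of half-size sets whose symmetric difference has size $|\Lambda|/4$. The two resulting inputs are uniform and differ independently in each coordinate with probability $1/4$. The outputs differ with average probability $1/4+o(1)$.

For a $\{\pm1\}$-valued function, this probability equals $\sum_U\hat f(U)^2(1-2^{-|U|})/2$. The average Fourier weight outside degree one is therefore $o(1)$. By the Friedgut–Kalai–Naor theorem [21], a Boolean function with weight $\xi$ outside degree one differs from a coordinate or its negation on an $O(\xi)$ fraction of inputs. Let $i_s(p)$ be such a coordinate for $f_{s,p}$, chosen as a function of $(\Omega,P)$.

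With probability $1-o(1)$, the indicators $\mathbf 1[m_{sw}(p)\in E]$ and $\mathbf 1[\tilde m_w(i_s(p))\in E]$ thus agree for all half-size $E$, or disagree for all of them. The second alternative is impossible, because some such $E$ contains both values. Hence

$$\Pr\{m_{sw}(p)\ne\tilde m_w(i_s(p))\}=o(1).$$

By (10) and Fano's inequality, the image of $i_s$ has expected size $n-o(n)$. Change $i_s$ at $o(n)$ points on average to make it a permutation. These permutations define a right action on $I$ that is independent of $\tilde m_1$.

Induction on word length gives $m_w(p)=\tilde m_1(pw)$ for all $w\in\mathbb B_\kappa$, except with probability $o(1)$. Accidental equalities between labels have probability at most $\lambda/4$. The average of $D$ is therefore at least $\lambda-\lambda/4-o(1)\ge\lambda/2$. ∎

*Proof of Lemma 1:* Suppose that (1) fails. Put $b=|\mathbb B_{\rho'}|$. Then the windows $(x_i[1]_{\rho'})_i$ have entropy at least $\beta\sigma n$, while every $f$ gives entropy at most $cb\rho n$ on the left side. We reach a contradiction by choosing $\eta$, $\rho$, $\nu$ and $\sigma_0$, in this order.

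A *port* is a pair $p=(i,g)$ with $i\le n$ and $g\in\mathbb B_\rho$. Write $pw=(i,gw)$. A *sample of radius $t\le2\rho$* is the vector $(f(x_i[g]_t))_{(i,g)}$, where $f$ is a fresh uniformly random Boolean function. All entropies below are conditioned on the random functions.

*Step 1: make samples nearly independent.* A *round* consists of $d+4$ samples of every radius up to $2\rho$. It has $qn$ bits, where $q$ does not depend on $\sigma$. The entropy of a round given the previous rounds is nonincreasing. So, for any integer $\nu$, there is a collection $\Theta$ of fewer than $\nu$ rounds with the following property:

$$\text{two disjoint groups of at most $d+4$ fresh samples have mutual information at most $qn/\nu$ given }\Theta.\tag{13}$$

From now on, $o(\cdot)$ refers to $\nu\to\infty$ with $\rho$ fixed. It is effective and uniform in $n$ and $\sigma$. We require $\beta\sigma_0\ge4\nu q$.

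*Step 2: find a scale with little growth.* For $j\le j_*=\lfloor\rho/(2\kappa)\rfloor$, let $H_j$ be the entropy given $\Theta$ of a sample of radius $\rho'+2j\kappa$, restricted to the ports with $|g|\le j\kappa$. Then $H_j\le cb\rho n$.

A list of $3\sigma b$ random functions is injective on windows of radius $\rho'$, except with probability at most $2^{-\sigma b}$. Hence $\frac34\beta\sigma n\le3\sigma bH_0+n$, which gives $H_0\ge\beta n/(6b)$.

Choose $\rho\ge\rho'$ with $j_*\ge1$ and $(1+\eta)^{j_*}\beta/(6b)>cb\rho$. Then some $j<j_*$ satisfies

$$H_j\ge\beta n/(6b),\qquad H_{j+1}\le(1+\eta)H_j.\tag{14}$$

Put $t=\rho'+2j\kappa$.

*Step 3: extract nearly uniform coordinates.* We use the entropy increase behind polarization [22]. Take two samples $u,u'$ of radius $t$, restricted to the ports with $|g|\le j\kappa$, and order these ports. Put

$$\alpha_p=\Pr\{u_p=1|u_{<p},\Theta\},\qquad \alpha'_p=\Pr\{u'_p=1|u'_{<p},\Theta\}.$$

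By (13), the chain rule and Pinsker's inequality, the law of $(u_p,u'_p)$ given both pasts is on average within $o(1)$ of the product of these two Bernoulli laws.

The vector $u\oplus u'$ is itself a sample. With $h$ the binary entropy and $\alpha*\alpha'=\alpha+\alpha'-2\alpha\alpha'$, it follows that

$$\sum_p\mathbb E\,h(\alpha_p*\alpha'_p)-o(n)\le H_j=\sum_p\mathbb E\,\frac{h(\alpha_p)+h(\alpha'_p)}2.$$

The continuous function $h(\alpha*\alpha')-(h(\alpha)+h(\alpha'))/2$ is nonnegative. It vanishes only when $h(\alpha)=h(\alpha')\in\{0,1\}$. Therefore $I=\{p:h(\alpha_p)>1/2\}$ satisfies

$$\sum_p\mathbb E\big|h(\alpha'_p)-\mathbf 1[p\in I]\big|=o(n),\qquad \mathbb E|I|=H_j+o(n).$$

The set $I$ is determined by $\Theta^*=(\Theta,u)$. By (13), additionally conditioning on $u$ changes $\alpha'_p$ by $o(1)$ on average. The chain rule gives $H(u'_I|\Theta^*)\ge\mathbb E|I|-o(n)$.

Now let $w\in\mathbb B_\kappa$, and let $v$ be a fresh sample of radius $t'\ge t+|w|$. The window $x_i[g]_t$ is a fixed function of $x_i[gw]_{t'}$. So $v_{Iw}\oplus u'_I$ is the restriction to $Iw$ of another sample of radius $t'$. Conditioning this sample on $v$ and using (13), we obtain

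$$H(v_{Iw}|\Theta^*)\ge H(u'_I|\Theta^*,v)\ge\mathbb E|I|-o(n).\tag{15}$$

For radius $t+2\kappa$ and $s\in\mathcal S$, (14) and (15) imply

$$H(v_{Is}|v_I,\Theta^*)\le H_{j+1}-\mathbb E|I|+o(n)\le\eta\,\mathbb E|I|+o(n).\tag{16}$$

*Step 4: apply Lemma 4.* Take $d+1$ fresh samples $v^0,\dots,v^d$ of radius $t+\kappa$. For $p\in I$, put

$$m_w(p)=(v^1_{pw},\dots,v^d_{pw}),\qquad a(p)=v^0_p,\qquad a_s(p)=v^0_{ps}.$$

By (13) and (15), the quantities (10), conditioned on $\Theta^*$, average to $o(n)$.

Each quantity in (11) is bounded by a sum of at most $d$ terms of the form $H(\phi_{Is}|\phi_I,\Theta^*)$. Here $\phi$ is obtained by applying one Boolean function to the windows of radius $t+2\kappa$. That function is built from the functions defining $v^0,\dots,v^d$, and these samples determine $\phi$ on $I\cup Is$.

If $v$ is a fresh sample of radius $t+2\kappa$, then so is $v\oplus\phi$. Apply (16) to both, and remove the conditioning on $v$ by (13). This gives

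$$H(\phi_{Is}|\phi_I,\Theta^*)\le2\eta\,\mathbb E|I|+o(n).$$

The average defect is thus at most $c'\eta\,\mathbb E|I|+o(n)$, where $c'$ depends only on the test and $\lambda$. Choose $\eta$ so that $c_*c'\eta\le\lambda/8$. Apply Lemma 4 conditionally on $\Theta^*$ and the random functions:

$$\mathbb E\sum_{p\in I}D(\{w:m_w(p)=m_1(p)\})\ge\tfrac38\lambda\,\mathbb E|I|-o(n).$$

By admissibility, a term on the left is zero unless two different windows receive the same $d$ bits. The functions defining these bits are independent of the arrays and of $I$. So the left side is at most

$$|\mathbb B_\kappa|2^{-d}\,\mathbb E|I|\le\tfrac14\lambda\,\mathbb E|I|.$$

Since $\mathbb E|I|\ge\beta n/(6b)-o(n)$, this is a contradiction for a computable choice of $\nu$. ∎

## V. CONCLUSION

We have considered the secret key rate and the rate of one private key in the four-terminal model, and the sum rate of two private keys without eavesdropper side information. Over unrestricted finite alphabets, the best computable approximation ratio for each is exactly two. Time sharing and the pairwise bound already attain it. Better computable guarantees therefore require assumptions on the source.

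We have not determined the best ratio for the whole three-dimensional region, or for networks with more terminals. Our alphabets are also very large, and it would be useful to know how quickly the block length needed to beat time sharing grows with their size.

## REFERENCES

[1] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

[3] C. Ye and P. Narayan, "The secret key-private key capacity region for three terminals," arXiv:cs/0511047.

[4] H. Zhang, L. Lai, Y. Liang and H. Wang, "The capacity region of the source-type model for secret key and private key generation," arXiv:1404.6471.

[5] S. Salimi, M. Salmasizadeh and M. R. Aref, "Rate regions of secret key sharing in a new source model," *IET Commun.*, 2011.

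[6] P. Babaheidarian, S. Salimi and M. R. Aref, "A new secret key agreement scheme in a four-terminal network," arXiv:1103.5197.

[7] Y. Liang, G. Kramer, H. V. Poor and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[8] Y.-K. Chia and A. El Gamal, "Three-receiver broadcast channels with common and confidential messages," *IEEE Trans. Inf. Theory*, 2012.

[9] I. Bjelaković, H. Boche and J. Sommerfeld, "Secrecy results for compound wiretap channels," arXiv:1106.2013.

[10] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[11] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998.

[12] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

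[14] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[15] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

[16] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[18] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, 1993.

[19] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[21] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

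[22] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.
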